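# A counting argument for the limitations of sample-based estimates of the expectation of the empirical minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartlett, Mendelson and Philips showed that the expectation of the empirical minimizer cannot be sharply estimated from data. They exhibited two Bernstein classes with the same coordinate projections, for which this expectation is $O(1/n)$ and $\Omega(1)$, respectively. We give an elementary proof of their theorem, for the same classes and with explicit constants. Its only probabilistic ingredient is a union bound of the kind used in sample compression. The same bound yields their gap between the expectation of the minimizer and its structural estimate. In a separate section, we give a short analysis of their data-dependent upper bound.

**Mathematics Subject Classification.** 62G08, 68Q32.

**Keywords and phrases.** Empirical minimization; data-dependent bounds; sample compression.

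## 1. Introduction

Empirical minimization selects from a class of functions one whose average on a random sample is smallest. This article concerns how much the sample can reveal about the expectation of the selected function.

Consider a class $F$ of functions with nonnegative expectations on a probability space $(\Omega,\mu)$, and an independent sample $X_1,\dots,X_n$ from $\mu$. Write $\mathbb E_nf=n^{-1}\sum_i f(X_i)$. An *empirical minimizer* $\hat f$ minimizes $\mathbb E_nf$ over $F$, and $\mathbb E\hat f$ denotes the random variable $\int\hat f\,d\mu$.

Bartlett and Mendelson [1] analyzed $\mathbb E\hat f$ by means of the star-shaped hull $\operatorname{star}(F,0)=\{\alpha f:f\in F,\ 0\le\alpha\le1\}$ and its shells
$$S_r=\{f\in\operatorname{star}(F,0):\mathbb Ef=r\},\qquad r>0.$$
The size of a shell is measured by
$$\xi_n(r)=\mathbb E\sup_{f\in S_r}|\mathbb Ef-\mathbb E_nf|,\qquad \xi_n'(r)=\mathbb E\sup_{f\in S_r}(\mathbb Ef-\mathbb E_nf),$$
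both taken to be $0$ for an empty shell. Their first, "structural", bound on $\mathbb E\hat f$ involves the fixed points
$$r_n^*=\inf\{r>0:\xi_n(r)\le r/4\},\qquad r_n'^*=\inf\{r>0:\xi_n'(r)\le r/4\}.$$
Their second, finer, bound involves the near-maximizers of $\xi_n'(r)-r$, through
$$r_{n,\varepsilon,+}=\sup\Big\{r:\xi_n'(r)-r\ge\sup_s\big(\xi_n'(s)-s\big)-\varepsilon\Big\},\qquad s_n^*=r_{n,0,+}.$$

Fixed points of localized complexities can be bounded from data [2, 3]. Bartlett, Mendelson and Philips [3, Thm. 5.1] proved that nothing comparable is possible for the finer bound. They constructed classes $F_1$ and $F_2$ that coincide on every finite sample, although $\mathbb E\hat f\le c/n\sim s_n^*$ with high probability in $F_1$, and $\mathbb E\hat f\ge1/4\sim r_n^*$ in $F_2$. This optimality theorem is our main subject.

Their proof estimates the combinatorial dimensions of the components of $F_1$, and converts these into bounds on Rademacher averages by a theorem of Rudelson and Vershynin [7]. Symmetrization and Talagrand's concentration inequality then give a bound on $r_{n,\varepsilon,+}$. Finally, the main theorem of [1] transfers that bound to $\mathbb E\hat f$.

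None of these tools is needed. In both classes the minimal sample average is exactly $-1$, a fact used in [3] to handle $F_2$. A function from the $k$th component attains this value only if the *entire* sample lies in $k$ cells of a partition into $k(k+3)$ cells. In that case, $k$ of the sample points determine a set of measure at most $1/(k+3)$ that contains all the others. This is unlikely unless $k$ is nearly as large as $n$. Taking a union bound over the determining points is the sample compression argument of Littlestone and Warmuth [6] (see also [5]).

Section 2 contains this calculation, and Section 3 deduces the theorem. These two sections rely on no outside result. The remaining sections treat the other two results of [3]. In Section 4, the same calculation gives the gap between $r_n^*$ and $\mathbb E\hat f$. Section 5, which is independent of the examples, concerns the estimation of $r_n^*$ and is the only place where concentration inequalities are used. All the example classes are those of [3], which build on a construction in [1].

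## 2. Definitions and a counting lemma

### 2.1. Bernstein classes and projections

A class is *$(\beta,B)$-Bernstein*, where $0<\beta\le2$ and $B\ge1$, if all its members satisfy $\mathbb Ef^2\le B(\mathbb Ef)^\beta$. Since $\alpha^2\le\alpha^\beta$ on $[0,1]$, this property passes to the star-shaped hull. For $\tau=(x_1,\dots,x_n)$, the *coordinate projection* of $F$ is
$$P_\tau F=\{(f(x_1),\dots,f(x_n)):f\in F\}.$$

### 2.2. Covering a sample by cells

Until the end of Section 4, $\mu$ is Lebesgue measure on $(0,1]$. Given integers $m_k\ge k(k+3)$ for $k\ge1$, the *cells of level $k$* are the intervals $((i-1)/m_k,i/m_k]$, $1\le i\le m_k$. We say that level $k$ *covers* a collection of points if they occupy at most $k$ of its cells.

Let $K_n$ be the smallest level that covers $X_1,\dots,X_n$. Every level $k\ge n$ does so, and thus $K_n\le n$. The next lemma shows that $K_n$ is seldom much smaller.

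**Lemma 2.1.** *For $1\le k\le n$,*
$$\Pr(\text{level }k\text{ covers }X_1,\dots,X_n)\le\binom nk\Big(\frac{k}{m_k}\Big)^{n-k}.\tag{2.1}$$
*Consequently, for every integer $j\ge0$,*
$$\Pr(K_n<n-j)\le2^{1-j}.\tag{2.2}$$
*In particular, if $x>0$ and $n\ge3x+3$, then $K_n\ge n/2$ with probability at least $1-e^{-x}$.*

*Proof.* If level $k$ covers the sample, there is a set $I$ of $k$ indices such that every sample point shares a cell with some $X_i$, $i\in I$. Fix $I$ and condition on $(X_i)_{i\in I}$. Each of the other $n-k$ points independently falls in one of their cells with probability at most $k/m_k$. Summing over $I$ gives (2.1).

If $d=n-k\ge1$, the right-hand side of (2.1) is at most
$$\prod_{i=1}^d\frac{k+i}{i(k+3)}\le2^{1-d},$$
because the first factor is at most $1$ and the others are at most $1/2$. Summing over $d>j$ gives (2.2). For the last claim, take $j=\lfloor n/2\rfloor$, so that $2^{1-j}\le2^{(3-n)/2}\le e^{-x}$. $\square$

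## 3. Two classes that no sample can distinguish

Let $m_k=k(k+3)$. The classes $F_1^k$ and $F_2^k$ consist of all functions that are constant on the cells of level $k$ and take the values $-1,0,1$ on the following numbers of cells.

| | value $-1$ | value $0$ | value $1$ | $\mathbb Ef$ | $\mathbb Ef^2$ |
|---|---|---|---|---|---|
| $F_1^k$ | $k$ | $k^2$ | $2k$ | $1/(k+3)$ | $3/(k+3)$ |
| $F_2^k$ | $k$ | $k$ | $k^2+k$ | $k/(k+3)$ | $(k+2)/(k+3)$ |

Set
$$F_i=\operatorname{star}\Big(\bigcup_{k\ge1}F_i^k,\,0\Big),\qquad i=1,2.$$
Both classes are star-shaped and bounded by $1$, and the last two columns show that they are $(1,3)$-Bernstein. The following is [3, Thm. 5.1], with its constants made explicit.

**Theorem 3.1.** *The classes satisfy $P_\tau F_1=P_\tau F_2$ for every finite sample $\tau$. Moreover, for every $x>0$ and $n\ge3x+3$:*

1. *With probability at least $1-e^{-x}$, every empirical minimizer in $F_1$ satisfies $\mathbb E\hat f\le2/n$. Also,*
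$$\frac1{n+3}\le s_n^*(F_1)\le\frac1{n+1}.$$
2. *For every sample, every empirical minimizer in $F_2$ satisfies $\mathbb E\hat f\ge1/4$. Also, $r_n^*(F_2)=r_n'^*(F_2)=1$.*

*Proof.* To compare the projections, we may assume that $\tau$ consists of $\ell$ distinct points. Choose a level $k\ge\ell$ at which they lie in different cells. In both rows of the table, each value is allotted at least $k$ cells. Hence every assignment of values from $\{-1,0,1\}$ to these points extends to a member of $F_1^k$ and to a member of $F_2^k$. Both projections therefore equal $\operatorname{star}(\{-1,0,1\}^\ell,0)$.

Next we identify the minimizers. For $f\in F_i^k$ and $0\le\alpha\le1$, we have $\mathbb E_n(\alpha f)\ge-1$, with equality exactly when $\alpha=1$ and $f=-1$ on the whole sample. Such an $f$ exists in $F_i^k$ exactly when level $k$ covers the sample, as level $n$ always does. Thus
$$\min_{f\in F_i}\mathbb E_nf=-1,\quad\text{and every minimizer lies in some }F_i^k\text{ with }k\ge K_n.\tag{3.1}$$
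It follows that
$$\mathbb E\hat f\le\frac1{K_n+3}\ \text{ in }F_1,\qquad \mathbb E\hat f\ge\frac{K_n}{K_n+3}\ge\frac14\ \text{ in }F_2.\tag{3.2}$$
Together with Lemma 2.1, this proves both assertions about $\hat f$.

To locate $s_n^*(F_1)$, note that each shell of $F_1$ is finite. An empty shell has $\xi_n'(r)-r<0$, while a nonempty one has
$$\xi_n'(r)-r=\mathbb EZ_r,\qquad\text{where }Z_r=\sup_{f\in S_r}(-\mathbb E_nf)\le1.\tag{3.3}$$
For $r=1/(n+3)$, the shell contains $F_1^n$, so $Z_r=1$ on every sample. For $r>1/(n+1)$, the event $Z_r=1$ means that some minimizer has expectation $r$, which forces $K_n<n-2$ by (3.2). By (2.2) this has probability at most $1/2$, so $\mathbb EZ_r<1$. This gives the two bounds on $s_n^*(F_1)$.

Finally, consider the shells of $F_2$. Given $0<r<1$, choose $k\ge n$ with $k/(k+3)\ge r$. On every sample, some member of $F_2^k$ has a negative average, and it can be scaled down to lie in $S_r$. Hence $\xi_n(r)\ge\xi_n'(r)\ge r$. For $r\ge1$ the shell is empty. Both fixed points therefore equal $1$. $\square$

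The consequence for estimation is immediate.

**Corollary 3.2.** *Let $U_n$ be a statistic that depends only on $\tau=(X_1,\dots,X_n)$ and $P_\tau F$. If $\Pr(\mathbb E\hat f\le U_n)\ge1-\delta$ for $F=F_2$, then $\Pr(U_n\ge1/4)\ge1-\delta$ for $F=F_1$.*

*Proof.* The statistic takes the same value for the two classes, and $\mathbb E\hat f\ge1/4$ in $F_2$. $\square$

**Remark 3.3.** The proof gives more than the theorem states. By (2.2) and (3.2), for $0\le j<n$, with probability at least $1-2^{1-j}$,
$$\mathbb E\hat f\le\frac1{n+3-j}\ \text{ in }F_1,\qquad\mathbb E\hat f\ge1-\frac3{n+3-j}\ \text{ in }F_2.$$

## 4. The gap between $r_n^*$ and the expectation of the minimizer

We now apply Lemma 2.1 to the example of [3, Sect. 3], a single class with a constant fixed point and a minimizer of expectation $O(1/n)$.

Let $m_k=2k(k+1)$. For $k\ge5$, let $A$ range over the unions of $k$ cells of level $k$, and set
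$$G_k=\Big\{-\mathbf 1_A+\frac{3k+2}{k(2k+1)}\mathbf 1_{A^c}\Big\},\qquad H_k=\Big\{\frac{k+1}{2(2k+1)}\mathbf 1_{A^c}\Big\},$$
$$F=\operatorname{star}\Big(\bigcup_{k\ge5}(G_k\cup H_k),\,0\Big).$$
All these functions are bounded by $1$. For $g\in G_k$ we have $\mathbb Eg=1/k$ and $\mathbb Eg^2\le\mathbb E|g|=1/k+1/(k+1)$. For $h\in H_k$ we have $\mathbb Eh^2\le\mathbb Eh=1/4$. Thus $F$ is $(1,2)$-Bernstein. The next two statements contain Theorem 3.2 and Corollary 3.3 of [3].

**Theorem 4.1.** *For this class, and with $c=2000$, the following holds.*

1. *For every $n\ge5$, we have $r_n^*=r_n'^*=1/4$, and*
$$\xi_n'(r)=\begin{cases}(k+1)r&\text{if }1/(k+1)<r\le1/k\text{ and }k\ge n,\\ r&\text{if }1/5<r\le1/4,\\0&\text{if }r>1/4.\end{cases}$$
2. *For every $0<\varepsilon<3/4$ there is $N(\varepsilon)$ such that, for $n\ge N(\varepsilon)$ and all $r\ge c/n$,*
$$\xi_n'(r)-r<\xi_n'(1/n)-1/n-\varepsilon.$$
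*Hence $r_{n,\varepsilon,+}\le c/n$.*

*Proof.* For $r>1/4$ the shell is empty. For $r\le1/4$,
$$S_r=\bigcup_{k\ge5}4rH_k\ \cup\bigcup_{5\le k\le1/r}krG_k.$$
Define $Z_r$ as in (3.3). The first union contributes exactly $0$ to this supremum, because its members are nonnegative and one of them vanishes on the sample. The set $krG_k$ contributes at most $kr$, with equality if $k\ge n$. This proves the formula. It also shows that $\xi_n(r)\ge\xi_n'(r)\ge r$ on $(0,1/4]$, which determines the fixed points.

For the second part, note that $\xi_n'(1/n)-1/n=1$, so we may assume that $c/n\le r\le1/4$. If $Z_r>1/4$, then some $g\in G_k$ with $5\le k\le n/c$ equals $-1$ on at least $t=\lceil n/4\rceil$ sample points. Level $k$ then covers a subsample of size $t$. We apply (2.1) to each such subsample, using $k/m_k\le1/12$ and $\binom nt\le(en/t)^t\le(4e)^t$. Multiplying the $k$th term by $132^{n/c-k}\ge1$ and using the binomial theorem, we get
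$$\begin{aligned}\Pr(Z_r>1/4)&\le\binom nt\sum_{5\le k\le n/c}\binom tk12^{-(t-k)}\\&\le(4e)^t\,132^{n/c}\Big(\frac1{132}+\frac1{12}\Big)^t\le q^n,\end{aligned}$$
where $q=132^{1/c}(4e/11)^{1/4}$. Since $\log132<5$ and $\log(11/(4e))>1/100$, we have $q<1$. Therefore $\xi_n'(r)-r=\mathbb EZ_r\le1/4+q^n$, which is less than $1-\varepsilon$ for large $n$. $\square$

**Corollary 4.2.** *Let $x>0$ and $n\ge\max\{5,3x+3\}$. With probability at least $1-e^{-x}$, every empirical minimizer in $F$ satisfies $\mathbb E\hat f\le2/n$. Moreover, $1/n\le s_n^*\le1/(n-2)$, whereas $r_n^*=r_n'^*=1/4$.*

*Proof.* As in (3.1), the minimal sample average is $-1$, and every minimizer lies in some $G_k$ with $k\ge K_n$. Hence $\mathbb E\hat f\le1/K_n$, and Lemma 2.1 applies. Also, $Z_{1/n}=1$ on every sample. For $r>1/(n-2)$, either the shell is empty or $\Pr(Z_r=1)\le\Pr(K_n<n-2)\le1/2$. In both cases $\xi_n'(r)-r<1$. $\square$

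## 5. Bounding $r_n^*$ from the sample

We turn to the positive result of [3], which concerns general classes. Let $F$ be a $(\beta,B)$-Bernstein class that contains $0$ and is bounded by $b$. To settle measurability, we take $F$ to be countable.

For independent uniform signs $\sigma_i$, write $R_n(G)=\sup_{f\in G}n^{-1}\sum_i\sigma_if(X_i)$, with $R_n(\emptyset)=0$. Let $\mathbb E_\sigma$ denote expectation over the signs alone. The *empirical shell* and its complexity are
$$\hat S_r=\{f\in\operatorname{star}(F,0):r/2\le\mathbb E_nf\le3r/2\},\qquad\psi_n(r)=\mathbb E_\sigma R_n(\hat S_r)\ge0.$$
For $s<r$, multiplication by $s/r$ maps $S_r$ into $S_s$ and $\hat S_r$ into $\hat S_s$. Thus, as in [1, 3], $\xi_n(r)/r$ and $\psi_n(r)/r$ are non-increasing.

Given $x>0$, let $\rho$ be the least $r>0$ such that
$$\frac{bx}n\le\frac r{400}\qquad\text{and}\qquad\frac{Br^\beta x}{n}\le\frac{r^2}{400},\tag{5.1}$$
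with $\rho=\infty$ if there is none. These inequalities hold for all $r\ge\rho$.

**Theorem 5.1.** *With probability at least $1-3e^{-x}$, every $r\ge\rho$ with $\psi_n(r)\le r/32$ satisfies $r\ge\max\{r_n^*,\mathbb E\hat f\}$.*

The main point is to rule out values $r<r_n^*$, for which $S_r$ need not lie in $\hat S_r$. We do so by passing to a subset of $S_r$ that has just the critical complexity.

*Proof.* We may assume that $x\ge1$ and $\rho<\infty$. Put $D(G)=\sup_{f\in G}|\mathbb Ef-\mathbb E_nf|$. Suppose that $r\ge\rho$, $G\subset S_r$ and $\mathbb ED(G)\le r/3$. By Theorem A.1(1) and (5.1), with probability at least $1-e^{-x}$,
$$D(G)\le r\Big(\frac13+\sqrt{\frac7{600}}+\frac1{600}\Big)<\frac r2,\qquad\text{and so }G\subset\hat S_r.\tag{5.2}$$

First we follow the scaling argument of [1]. If $r>\max\{\rho,r_n^*\}$, then (5.2) applies to $G=S_r$. On that event $\mathbb E\hat f<r$, since otherwise $(r/\mathbb E\hat f)\hat f$ would be a member of $S_r$ with nonpositive sample average. Letting $r$ decrease, we obtain $\mathbb E\hat f\le\max\{\rho,r_n^*\}$ with probability at least $1-e^{-x}$. If $r_n^*\le\rho$, we are done.

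Otherwise, fix $\rho\le r<r_n^*$, so that $\mathbb ED(S_r)>r/4$. Enumerate $S_r$, and let $G$ be the shortest initial segment with $\mathbb ED(G)>r/4$; it exists by monotone convergence. By (5.1), each $f\in S_r$ satisfies $\mathbb E|\mathbb Ef-\mathbb E_nf|\le\sqrt{Br^\beta/n}\le r/20$. Hence $\mathbb ED(G)\le r/4+r/20$, and (5.2) applies to $G$.

Real numbers $a_i$ satisfy $\max_i|a_i|\le|a_1|+\max_ia_i+\max_i(-a_i)$. Theorem A.1(2) therefore gives $r/4<\mathbb ED(G)\le r/20+4\mathbb ER_n(G)$, so $\mathbb ER_n(G)>r/20$. By (5.2) and Theorem A.1(3), with probability at least $1-2e^{-x}$,
$$\psi_n(r)\ge\mathbb E_\sigma R_n(G)\ge\frac{3r}{80}-\frac r{200}>\frac r{32}.$$
On this event, $\psi_n(s)>s/32$ for all $s\le r$. Letting $r$ increase to $r_n^*$ and combining the two conclusions completes the proof. $\square$

The algorithm RSTAR of [3] is a bisection search. It returns either $b$ or a value $r$ satisfying $8\mathbb E_\sigma R_n(T_r)+c_3r\le r/4$, where $T_r\supset\hat S_r$ is an empirical shell and $c_3\ge0$. If the search is confined to $r\ge\rho$, Theorem 5.1 shows that its output bounds both $r_n^*$ and $\mathbb E\hat f$. This is the guarantee of [3, Thm. 4.4], with $3e^{-x}$ in place of $(2bn+3)e^{-x}$.

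For $\beta\le1$, our threshold is at most $400\max\{bx/n,(Bx/n)^{1/(2-\beta)}\}$, which is the form used in [3]. For $\beta>1$, it differs from that form in having the constant inside the power.

## A. Tools used in Section 5

The first statement below is Bousquet's form [4] of Talagrand's inequality [8]. The other two are symmetrization and the concentration of conditional Rademacher averages, for which see [2, Appendix A].

**Theorem A.1.** *Let $G$ be a nonempty countable class of functions with values in $[-b,b]$ and variances at most $v$. Let $D=\sup_{f\in G}|\mathbb Ef-\mathbb E_nf|$ and $x>0$.*

1. *With probability at least $1-e^{-x}$,*
$$D\le\mathbb ED+\sqrt{\frac{2x(v+4b\,\mathbb ED)}n}+\frac{2bx}{3n}.$$
2. *Both $\mathbb E\sup_{f\in G}(\mathbb Ef-\mathbb E_nf)$ and $\mathbb E\sup_{f\in G}(\mathbb E_nf-\mathbb Ef)$ are at most $2\mathbb ER_n(G)$.*
3. *With probability at least $1-e^{-x}$, $\mathbb E_\sigma R_n(G)\ge\frac34\mathbb ER_n(G)-2bx/n$.*
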